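# Iterative Proportional Markovian Fitting Can Diverge with Three Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

The Iterative Proportional Markovian Fitting (IPMF) procedure solves the Schrödinger Bridge (SB) problem by restarting Iterative Markovian Fitting (IMF) from each of two data distributions in turn. Its starting coupling may have wrong marginals, and this freedom has been proposed for multi-marginal problems as well. We ask whether it survives a third marginal, and show that it does not. For three distributions on the line with finite moments of all orders, exact discrete-time IPMF can send all its mass to infinity. We then repair the procedure by restoring the marginal at the nearest branching vertex after each restart. The repaired procedure converges in total variation on every finite tree, for all marginals with finite second moments, and from every starting coupling on which it is defined.

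## 1 Introduction

Schrödinger Bridges are usually computed by one of two procedures. **Iterative Proportional Fitting** (**IPF**) corrects one marginal at a time. **Iterative Markovian Fitting** (**IMF**) [2, 3, 4] keeps the marginals and improves the coupling between them.

In practice, IMF is run alternately forward and backward. Kholkin et al. [1] observed that every change of direction performs an IPF projection, and named the combination **IPMF**. They proved convergence for bounded supports and in several Gaussian settings, and conjectured it for arbitrary starting couplings. They also suggested using the free choice of starting coupling in multi-marginal problems [1, Appx. A].

Both ingredients extend to such problems, which include entropic barycenters. IPF on trees is studied in [5], and IMF on trees in [6]. The algorithm of [6] already restarts its simulation from a chosen leaf in order to limit marginal errors. This raises a question: *does restarting from each data distribution in turn still correct wrong marginals when there are three of them?* **Our contributions:**

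1. **Divergence.** With three marginals, IPMF can diverge although every projection is exact (Theorem 3.1). The failure comes from the interaction of IPF and IMF.
2. **Convergence.** A modified restart converges for any number of marginals with finite second moments. For bounded supports, it also suffices to average the restarts (Theorem 3.2).

**Notations.** For a measure $q$ on $(\mathbb R^D)^m$, $q_j$ is its $j$-th marginal. The targets $p_1,\dots,p_m$ have finite second moments, $p=\bigotimes_jp_j$, and $\Pi$ is the set of their couplings. $\|\cdot\|$ is the total variation norm, so mutually singular probability measures are at distance $2$. $\varphi$ is the standard Gaussian density.

## 2 Background

We work in discrete time, as in the main text of [1].

### 2.1 Schrödinger Bridge (SB) Problem on a Tree

Fix $\epsilon>0$ and a finite tree with leaves $1,\dots,m$, at least one inner vertex, and edge lengths $t_{vw}>0$. Intermediate time moments are inner vertices of degree two, so a path gives the setting of [1]. Each vertex carries a point $y_v\in\mathbb R^D$. Write $x$ for the points at the leaves and $z$ for the others. The Wiener prior factorizes as
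$$\exp\Big(-\sum_{vw}\frac{|y_v-y_w|^2}{2\epsilon t_{vw}}\Big)\ \propto\ e^{-c(x)}\,b(z|x).$$
Here $c\ge0$ is a quadratic form, and $b(\cdot|x)$ is a Gaussian density with mean linear in $x$ and fixed nondegenerate covariance. With the probability measure $r\propto e^{-c}p$, the **static SB** is
$$q^*=\arg\min_{q\in\Pi}\mathrm{KL}(q\|r).$$
It exists and is unique, because $\Pi$ is convex and weakly compact and $\mathrm{KL}(p\|r)<\infty$.

### 2.2 Iterative Proportional Fitting (IPF)

The IPF projection is defined when $p_j\ll q_j$. It replaces one marginal and keeps the conditional law of everything else:
$$\mathrm{proj}_j\,q=\frac{dp_j}{dq_j}(x_j)\,q .$$

### 2.3 Iterative Markovian Fitting (IMF)

The reciprocal projection of $q$ is $\hat q=q(dx)\,b(z|x)\,dz$. Its Markovian projection $\mathrm{proj}_{\mathcal M}\hat q$ is the Markov law on the tree with the same joint law along every edge. The **IMF step** $Mq$ is the law of the leaves under $\mathrm{proj}_{\mathcal M}\hat q$. It satisfies $(Mq)_j=q_j$ for all $j$.

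## 3 Iterative Proportional Markovian Fitting on a Tree

### 3.1 Three Ways to Restart

Simulating $\mathrm{proj}_{\mathcal M}\hat q$ from data at leaf $j$ produces $\mathrm{proj}_jMq$. Visiting the leaves in turn gives
$$\textbf{Cyclic IPMF:}\qquad q^{n+1}=\mathrm{proj}_{n+1}Mq^n\quad(\text{leaf indices modulo }m).$$
For $m=2$ this is the procedure of [1]. In that case the marginal error never increases after the first step. Indeed, if $q_1=p_1$, then $(\mathrm{proj}_2Mq)_1-p_1$ is the image of $p_2-q_2$ under a Markov kernel. For $m=3$, the error removed from one leaf also reaches a leaf that is already wrong, and this argument fails.

A second option takes an equal share of samples from every leaf:
$$\textbf{Averaged IPMF:}\qquad q^{n+1}=\frac1m\sum_j\mathrm{proj}_jMq^n .$$

For the third option, let the *hub* $o(j)$ be the vertex of degree at least three nearest to leaf $j$. On a path, use one fixed inner vertex for both leaves.

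**Hub-anchored IPMF.** Start from $P=\mathrm{proj}_{\mathcal M}\hat q^n$. For each $j$, replace the marginal at leaf $j$ by $p_j$, and then restore the marginal at $o(j)$ to its law under $P$. Let $q^{n+1}$ be the resulting law of the leaves.

By the Markov property, the $j$-th pair of replacements changes only the conditional law of the branch from $o(j)$ to $j$, given the hub. In practice, one would refit each branch on trajectories started from its own data and simulate outward from stored hub samples.

### 3.2 Theoretical Convergence Analysis

**Main result.** Cyclic IPMF fails on the smallest tree with three leaves.

**Theorem 3.1 (Divergence with three marginals).** *Consider the star with three leaves and one inner vertex, with any edge lengths, $\epsilon>0$ and $D\ge1$. There are countably supported $p_1,p_2,p_3$ and $q^0$, with finite moments of all orders and $q_j^0$ equivalent to $p_j$, such that cyclic IPMF satisfies*
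$$q^n(B)\to0\ \text{ for every bounded }B,\qquad \max_j\|q^n_j-p_j\|\to2 .$$
*In contrast, cyclic IPF alone, started from $Mq^0$, drives all marginal errors to zero.*

*Proof idea.* If a rare triple has the same barycenter as a much heavier one, IMF gives each coordinate of the rare triple two partners from the heavy one. We store infinitely many groups of distant points in $q^0$. Group $n$ is timed to cover the barycenters of the rare triples at step $n$.

Group $n$ has target mass $e^{-n^2}$ at leaf $n$ and only $e^{-40n^2}$ at the other two leaves. Hence it is heavy at step $n$, and the triples formed from it are rare two steps later. Almost all the mass is then passed from each group to the next, more distant one. See Appendix B. ∎

**Theorem 3.2 (Convergence for any number of marginals).** *Consider any tree from §2.1, and let $p_j\ll q_j^0$ for all $j$. Then $\|q^n-q^*\|\to0$ for*

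- *hub-anchored IPMF, with no further assumption;*
- *averaged IPMF, if $q^0$ has bounded support.*

In particular, hub-anchored IPMF converges on the example of Theorem 3.1.

*Proof idea.* In the hub-anchored procedure, each marginal evolves by a Markov kernel that preserves its target. This gives tightness, and then convergence of the marginals. We also show that IMF converges uniformly over $\Pi$, which lets us absorb the vanishing IPF corrections. See Appendix C. ∎

**Related works and our novelty.** The closest results are weak convergence of two-marginal IPMF for bounded supports [1, Thm. 3.3] and convergence of IMF on trees from *exact* marginals [6]. The rates in [7, 8] concern two exact marginals. Multi-marginal IPF is analyzed in [5, 9]. To our knowledge, the combination of IPF and IMF has not been analyzed for $m\ge3$.

We borrow the use of a minorization from [1], and the Pythagorean identity for Markovian projections from [2, 4, 6]. The averaged projection is a classical EM step [10, 11]. Alternating between the leaves and the center resembles the barycenter iteration of [12], although our projections leave the central marginal unchanged.

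## Appendix A. Discussion

**Potential impact.** With exact marginals, all three restart rules coincide with IMF. With a designed starting coupling, the choice of rule can decide whether the procedure converges.

**Limitations.** The counterexample uses discrete marginals with unbounded supports, a large initial error and the coarsest grid. We do not know whether cyclic IPMF can fail for bounded supports, for small initial errors, or in continuous time. Theorem 3.2 gives no rate, and we report no experiments.

## Appendix B. Proof of Divergence Theorem 3.1

It suffices to treat $D=1$, since the example can be placed on a coordinate axis. After rescaling each coordinate, the inner vertex carries $Z=s(X)+\xi$, where $s(x)=x_1+x_2+x_3$ and $\xi\sim\mathcal N(0,1)$. Then $M$ extends to finite measures by
$$M\mu=\int\mathcal F\big(\varphi(z-s)\mu\big)\,dz,\qquad \mathcal F(\nu)=\frac{\nu_1\otimes\nu_2\otimes\nu_3}{\|\nu\|^2}.$$
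Leaf indices are read modulo $3$.

**Lemma B.1 (Locality).** *We have $\|M\mu-M\mu'\|\le5\|\mu-\mu'\|$. If $\mu=\sum_k\mu^{(k)}$ and the sets $s(\operatorname{supp}\mu^{(k)})$ are at mutual distance at least $2d$, then*
$$\Big\|M\mu-\sum_kM\mu^{(k)}\Big\|\le20\|\mu\|e^{-d^2/2}.$$

*Proof.* Differentiation along a segment shows that $\mathcal F$ is $5$-Lipschitz. Restricting the noise to $|\xi|<d$ removes mass at most $2\|\mu\|e^{-d^2/2}$. After this restriction, at most one piece contributes to each $z$. ∎

### B.1 The atoms

Let $n_0$ be a sufficiently large multiple of $3$, and start time at $n_0$. Set
$$\lambda_g=e^{-g^2},\quad\gamma_g=\lambda_g^{40},\qquad R_{n_0-1}=2^{n_0},\quad L_g=20R_{g-1},\quad R_g=11gL_g .$$
Thus $20\cdot2^g\le L_g\le e^{O(g\log g)}$ for $g\ge n_0$. All asymptotic bounds below are uniform in $n_0$.

Every leaf has the atom $0$, of *level* $n_0-1$. The atoms of level $g\ge n_0$ are as follows.

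| Leaf | Atoms of level $g$ |
|---|---|
| $g$ | $u_g=L_g$, and also $u'_g=11L_g$ if $g>n_0$ |
| $g+1$ | $V_g=\{(3+10j)L_g:0\le j\le g-n_0\}$, which contains $v_g=3L_g$ |
| $g+2$ | $W_g=-4L_g+J_g$, where $J_g=s(\Omega_{g-1}\setminus H_g)$ |

Here $\Omega_g$ is the set of triples of atoms of level at most $g$. These atoms are integers in $[-R_g,R_g]$. The excluded set is
$$H_g=\Gamma_{g-1}\cup S_{g-1}\cup S_{g-2}\cup S_{g-3},$$
where we use the following subsets of $\Omega_k$:
$$\begin{aligned}
\Gamma_k&=\{x_{k+1}\text{ has level}<k,\ x_{k+2}\in W_k\},\\
S_k&=\{x_k=u_k,\ x_{k+1}\in\{v_k\}\cup W_{k-1},\ x_{k+2}=u'_{k-1}\},\\
F_k&=\{x_k=u_k,\ x_{k+1}\text{ has level}<k,\ x_{k+2}=u_{k-1}\},\\
T_k&=\{\text{all coordinates have level }k,\ (x_k,x_{k+1})\ne(u_k,v_k)\}.
\end{aligned}$$
A set that requires a nonexistent atom is empty. The recursion is well defined because $H_g$ involves only levels below $g$.

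We call $\{x_g=u_g,\ x_{g+1}=v_g,\ x_{g+2}\in W_g\}$ the *cover* of level $g$. Its sums are exactly $J_g$.

**Lemma B.2 (Separation).** *If $A$ is one of $\Gamma_k,S_k,F_k,T_k$, then $s(A)$ and $s(\Omega_k\setminus A)$ are at distance at least $2^k$. For $A=S_k$, this also holds with $\Omega_{k+1}$ or $\Omega_{k+2}$ in place of $\Omega_k$.*

*Proof.* For $x\in\Omega_k$, let $a$ be the sum of the coefficients of its level-$k$ coordinates. These coefficients are $1$ or $11$, $3+10j$, and $-4$. Then $|s(x)-aL_k|\le5R_{k-1}=L_k/4$, so different values of $a$ give sums at distance at least $L_k/2$.

The nonempty proper subsets of $\{1,3,-4\}$ have distinct sums $1,3,4,6,7,9$ modulo $10$. Hence $\Gamma_k=\{a\equiv6,7\}$ and $T_k=\{a\equiv0,\ a\ne0\}$. The value $a=0$ occurs only on $\Omega_{k-1}$ and on the cover.

If $a\in\{1,4\}$, then $s(x)-aL_k$ is exactly the sum of the lower-level coordinates. Let $a'$ be their coefficient sum at level $k-1$. Then
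$$F_k=\{a=1,\ a'\in\{1,-3\}\},\qquad S_k=\{a=1,\ a'=7\}\cup\{a=4,\ a'=11\}.$$
These sets are therefore separated by $L_{k-1}/2\ge2^k$.

Finally, let $x\in\Omega_l\setminus\Omega_{l-1}$ with $l\in\{k+1,k+2\}$. Either $|s(x)|\ge3L_l/4$, or $x$ is in the cover and $s(x)\in s(\Omega_{l-1}\setminus S_k)$. Induction on $l$ finishes the proof. ∎

### B.2 The marginals and the starting coupling

Fix $g$ and put $\ell=g-n_0$. Let $\tau^0$ be uniform on the $\ell+1$ pairs
$$(i,j)\in\{(0,\ell),(1,0),\dots,(1,\ell-1)\}.$$
Obtain $\tau^{k+1}$ from $\tau^k$ by making $i$ and $j$ conditionally independent given $i+j$. This preserves both marginals. For $k\le\ell$,
$$\tau^k(0,\ell-k)=\frac1{(\ell+1)(k+1)},\qquad \tau^k(0,j)=0,\quad\tau^k(1,j)=\frac1{\ell+1}\quad(j<\ell-k).$$
This follows by induction: masses $A$ at $(0,d)$ and $B$ at $(1,d-1)$ produce mass $AB/(A+B)$ at $(0,d-1)$. In particular, $(0,0)$ first receives mass at step $\ell$, and that mass is $(\ell+1)^{-2}$.

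For $n_0\le n\le g$, let $\pi_{g,n}$ be the law of
$$(x_g,x_{g+1},x_{g+2})=\big((1+10i)L_g,\ (3+10j)L_g,\ w\big),$$
where $(i,j)\sim\tau^{n-n_0}$ and $w$ is independent and uniform on $W_g$. The slice $\{i+j=d\}$ has sums $10dL_g+J_g$. On one slice, $(w,Z)$ is independent of $(i,j)$. Hence applying $M$ to each slice separately turns $\pi_{g,n}$ into $\pi_{g,n+1}$.

Let $\omega_{g,i}=\lambda_g$ if $i\equiv g\pmod3$, and $\omega_{g,i}=\gamma_g$ otherwise. Define
$$p_i=\sum_{g\ge n_0}\omega_{g,i}(\pi_{g,n_0})_i+\text{const}\cdot\delta_0,$$
$$q^{n_0}=\gamma_{n_0}\delta_{(0,0,0)}+\text{const}\cdot\pi_{n_0,n_0}+\sum_{g>n_0}\omega_{g,n_0}\pi_{g,n_0}.$$
The constants, which exceed $1/2$, make the total masses one. All moments are finite, since $\sum_g\lambda_gR_g^k<\infty$ for every $k$. Since $|W_g|\le L_g$, every atom of level at most $g$ has mass at least $\lambda_g^{41}$, both in its target and in its initial marginal.

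### B.3 Behavior of a level before its time

**Lemma B.3.** *Let $n_0\le n\le g$.*

1. *Every atom of level at most $g$ has marginal mass at least $\lambda_g^{124}$ under $q^n$.*
2. *If $g>n_0$, then*
$$\Big\|q^n|_{\Omega_{g-1}^c}-\sum_{l\ge g}\omega_{l,n}\pi_{l,n}\Big\|\le e_n(g):=e^{-g^4+130ng^2}.$$

*Proof.* Both claims hold at $n=n_0$. Assume them up to time $n$, and let $g\ge n+1$.

For $l\ge g$, all slices of $\pi_{l,n}$ have $d\ge1$. Their sums are at distance at least $2L_g$ from each other and from $s(\Omega_{g-1})$. Lemma B.1 gives
$$\Big\|(Mq^n)|_{\Omega_{g-1}^c}-\sum_{l\ge g}\omega_{l,n}\pi_{l,n+1}\Big\|\le6e_n(g).\tag{1}$$
The IPF projection multiplies by $\psi(x_{n+1})$, where $\psi=dp_{n+1}/dq^n_{n+1}$. On atoms of level at most $l$, for any $l\ge n$,
$$\lambda_l^{41}\le\psi\le\lambda_l^{-124}.\tag{2}$$

On $\Omega_l\setminus\Omega_{l-1}$, replacing $Mq^n$ by $\omega_{l,n}\pi_{l,n+1}$ therefore changes $q^{n+1}$ by at most $6\lambda_l^{-124}e_n(l)$. Replacing $\psi$ by $\omega_{l,n+1}/\omega_{l,n}$ causes a further error
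$$\sum_{x\text{ of level }l}\psi(x)\,\big|\omega_{l,n}(\pi_{l,n+1})_{n+1}(x)-q^n_{n+1}(x)\big|\le6\lambda_l^{-124}e_n(l).$$
The sum of these errors over $l\ge g$ is at most $24\lambda_g^{-124}e_n(g)\le e_{n+1}(g)$. This proves claim 2.

By (1) at level $g+1$, an atom of level at most $g$ has at least half of its $Mq^n$-mass in $\Omega_g$. By (2), a projection at another leaf multiplies its mass by at least $\lambda_g^{41}/2$. At most two such projections have occurred since its own last projection, or since the start. Its mass is thus at least $\lambda_g^{123}/4\ge\lambda_g^{124}$. ∎

### B.4 IPMF step analysis

Call a quantity *negligible* if it is at most $e^{-cn^4}$ for an absolute $c>0$. Write $\approx$ for equality up to negligible total variation. Multiplication by $e^{O(n^2)}$ preserves negligibility.

Let $\mu_n=q^n|_{\Omega_{n-1}\setminus H_n}$. Our goal is to show that $\|\mu_n\|\to0$. Let $\beta_n$ be the part of $\lambda_n\pi_{n,n}$ on the cover; at $n=n_0$, use the initial weight in place of $\lambda_n$. It gives every sum in $J_n$ a mass at least $\lambda_n/(n^2L_n)\ge\lambda_n^2$.

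By Lemmas B.2 and B.3, up to a negligible error, $q^n$ splits into pieces whose sums are at distance at least $2^{n-3}$. The pieces are:

- the measure $\mu_n+\beta_n$;
- the restrictions of $q^n$ to the four parts of $H_n$;
- the restriction of $\lambda_n\pi_{n,n}$ to $T_n$;
- the higher levels.

Lemma B.1 and (2) give
$$q^{n+1}|_{\Omega_n}\approx N_n+\psi\nu_n,\qquad N_n=\psi\,M(\mu_n+\beta_n),\qquad\|N_n\|\le2.\tag{3}$$
Here $\nu_n$ is the sum of the images under $M$ of the second and third kinds of pieces. Each part of $H_n$ is a product set, so its piece stays in that set and keeps its mass. The rest of $\nu_n$ has all three coordinates of level $n$.

The measure $N_n$ has the following description. Draw $(Y,Z)$ from the measure
$$\psi(y_{n+1})\,(\mu_n+\beta_n)(dy)\,\varphi(z-s(y))\,dz.$$
Given $(Y,Z)$, draw independent $Y',Y''$ from the probability measure $P_Z\propto\varphi(Z-s)(\mu_n+\beta_n)$. Output
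$$x_n=Y'_n,\qquad x_{n+1}=Y_{n+1},\qquad x_{n+2}=Y''_{n+2}.$$
We also write $N_n$ for the mass of events in this experiment.

Comparing $\mu_n$ with $\beta_n$ at each sum gives
$$P_z(A)\le\lambda_n^{-2}\mu_n(A)\qquad\text{for all }z\text{ and all }A\subset\Omega_{n-1}.\tag{4}$$
Moreover, for $A=T_{n-1}$ or $A=F_{n-1}$,
$$N_n(Y\in\Omega_{n-1}\setminus A,\ Y''\in A)\ \text{ is negligible}.\tag{5}$$
Indeed, put $\rho_A(z)=\int_A\varphi(z-s)\,d\mu_n$. The mass in (5) is at most $\lambda_n^{-124}\int\min(\rho_A,\rho_{A^c})\,dz$, and Lemma B.2 applies.

The next lemma explains the sets $S_k$. They keep $u_k$ well represented, so that IPF does not amplify other triples containing it.

**Lemma B.4.** *If $k\ge n_0+2$ and $\|\mu_k\|\le\lambda_k^3$, then $q^{k+2}(S_k)\ge\lambda_{k-1}/8$.*

*Proof.* Put $u'=u'_{k-1}$. By (3) at step $k-1$ and Lemma B.3, all but a negligible part of the $q^k$-mass of $\{x_{k+2}=u'\}$ lies in $T_{k-1}$. This set is disjoint from $H_k$.

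At step $k$, up to a negligible error, the mass of $\{x_{k+2}=u'\}$ therefore comes from $N_k$ with $Y''\in T_{k-1}$. By (5), we may assume that $Y$ is in the cover or in $T_{k-1}$. Then $x_{k+1}\in\{v_k\}\cup W_{k-1}$. By (4), $x_k=u_k$ with conditional probability at least $1/2$. The lower bound in Lemma B.3 absorbs the negligible errors, so
$$q^{k+1}(S_k)\ge\tfrac13\,q^{k+1}_{k+2}(u').$$

Next, $S_k$ is a part of $H_{k+1}$, and step $k+1$ multiplies its mass by $p_{k+2}(u')/q^{k+1}_{k+2}(u')$, up to a negligible error. Since $p_{k+2}(u')\ge\lambda_{k-1}/2$, the claim follows. ∎

**Lemma B.5.** *For all $n\ge n_0$, $\|\mu_n\|\le3\lambda_n^{27}$.*

*Proof.* Write $\|\mu_n\|=\alpha_n+\alpha'_n+\alpha''_n$, where
$$\alpha_n=\mu_n(x_{n-1}\ne u_{n-1}),\qquad\alpha''_n=\mu_n(F_{n-1}),$$
and $\alpha'_n$ is the remaining mass. We prove by induction that
$$\alpha_n\le\lambda_n^{39},\qquad\alpha'_n\le\lambda_n^{36},\qquad\alpha''_n\le\lambda_n^{27}.\tag{6}$$
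Initially, $\alpha_{n_0}=\gamma_{n_0}$ and the other two masses vanish.

Let $E=\{x_{n+1}\in V_n\cup W_{n-1}\cup V_{n-3}\cup W_{n-4}\}$. Leaf $n+1$ has its exact marginal under $q^{n+1}$, so $q^{n+1}(E)\le4\gamma_{n-4}$.

The set $E$ contains $\Gamma_{n-1}$, $S_{n-3}$ and all triples with three coordinates of level $n$. Also, $S_{n-1}\cup S_{n-2}\subset H_{n+1}$. Thus only the term $N_n$ of (3) contributes to $\mu_{n+1}$ outside $E$. An output of $N_n$ outside $E\cup\Gamma_n$ must have $Y,Y''\in\Omega_{n-1}$.

Put $\eta=5\gamma_{n-4}$, which accounts for $E$ and all negligible errors. An output with $x_n\ne u_n$ also requires $Y'\in\Omega_{n-1}$. An output with $x_n=u_n$ lies in $F_n$ exactly when $Y''_{n+2}=u_{n-1}$. Hence (4) gives
$$\begin{aligned}
\alpha_{n+1}&\le\eta+2\lambda_n^{-4}\|\mu_n\|^2,\\
\alpha'_{n+1}&\le\eta+2\lambda_n^{-2}\alpha_n,\\
\alpha''_{n+1}&\le\eta+2\lambda_n^{-2}\alpha'_n+N_n(Y''\in F_{n-1}).
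\end{aligned}$$
We have $\eta=\lambda_n^{40-o(1)}$ and $\lambda_{n+1}=\lambda_n^{1+o(1)}$. The first two bounds in (6) therefore propagate.

The last term is always at most $2\lambda_n^{-2}\alpha''_n$. Since $F_{n_0}$ is empty, $\alpha''_{n_0+1}=0$. We obtain $\alpha''_n\le\lambda_n^{33},\lambda_n^{30},\lambda_n^{27}$ at $n=n_0+2,n_0+3,n_0+4$, respectively.

Now let $n\ge n_0+4$. Lemma B.4 with $k=n-2$ gives
$$\psi(u_{n-2})\le8\lambda_{n-2}/\lambda_{n-3}\le1.$$
On $F_{n-1}$ we have $y_{n+1}=u_{n-2}$, so $N_n(Y\in F_{n-1})\le\alpha''_n$. If $Y$ is in the cover, then $x_{n+1}=v_n$, and this event has mass at most $2\gamma_n$ by (3). All other values of $Y$ are handled by (5). Using (4) once more,
$$N_n(Y''\in F_{n-1})\le\lambda_n^{-2}\alpha''_n(\alpha''_n+2\gamma_n)+\text{negligible}\le\lambda_n^{50}.$$
This closes the induction. ∎

### B.5 Conclusion

The set $\Omega_{n-4}$ is disjoint from $H_n$, so $q^n(\Omega_{n-4})\to0$. Every other triple of atoms has a coordinate of modulus at least $L_{n-3}$. Thus $q^n(B)\to0$ for bounded $B$.

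Since $q^n_n=p_n$, the coordinate $x_n$ has level at most $n-5$ with probability tending to one. This excludes $S_{n-1},S_{n-2},S_{n-3}$. By Lemma B.3, it also excludes all but a negligible part of $\Omega_{n-1}^c$. Hence $q^n(\Gamma_{n-1})\to1$. It follows that
$$q^n_{n+1}(W_{n-1})\to1,\qquad p_{n+1}(W_{n-1})\to0,$$
so the marginal error tends to $2$.

For the last assertion, let $q$ be the starting coupling. The lower bound in (8) below needs only finite second moments. It gives
$$\mathrm{KL}(p\|Mq)\le\sum_j\mathrm{KL}(p_j\|q_j)+C\int\Theta_q\,dp.$$
The right side is finite because $\sum_g\lambda_g(g^2+R_g^2)<\infty$. An IPF projection of a coupling $\tilde q$ decreases $\mathrm{KL}(p\|\tilde q)$ by exactly $\mathrm{KL}(p_j\|\tilde q_j)$. These decrements are summable, so by Pinsker's inequality the differences between consecutive IPF iterates tend to zero. Each marginal is exact once every three steps, so all marginal errors vanish. ∎

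## Appendix C. Proof of Convergence Theorem 3.2

We return to a general tree. Under $\hat q$, let $\rho_v$ and $\rho_{vw}$ be the densities at inner vertices and along inner edges. Let $k_j(\cdot|x_j)$ be the conditional density at the neighbor $v(j)$ of leaf $j$. Then
$$\mathrm{proj}_{\mathcal M}\hat q=w_q(z,x)\,dz\bigotimes_jq_j(dx_j),\qquad w_q=\frac{\prod_jk_j(z_{v(j)}|x_j)\prod_{vw}\rho_{vw}}{\prod_v\rho_v^{\deg v-1}}.\tag{7}$$
Each density in (7) is a mixture of Gaussians with fixed covariance. It is therefore bounded above, and Jensen's inequality bounds it below. With $\Theta_q(x)=1+\sum_j\mathbb E_q[|X|^2\mid X_j=x_j]$, we obtain
$$-C\big(\Theta_q(x)+|z|^2\big)\le\log w_q(z,x)\le C(1+|z|^2).\tag{8}$$
The constant depends on $q$ only through its second moment.

### C.1 Uniform convergence of IMF

**Lemma C.1.** $\ \sup_{q\in\Pi}\mathrm{KL}(M^nq\|q^*)\to0$.

*Proof.* **Monotonicity.** Put $d(q)=\mathrm{KL}(\hat q\|\mathrm{proj}_{\mathcal M}\hat q)$. The law $\hat r$ is Markov, so the chain rule along the tree gives
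$$\mathrm{KL}(q\|r)=d(q)+\mathrm{KL}(\mathrm{proj}_{\mathcal M}\hat q\|\hat r)\ge d(q)+\mathrm{KL}(Mq\|r).\tag{9}$$
Minimality implies $d(q^*)=0$. Thus $\hat q^*$ is Markov, $Mq^*=q^*$, and (9) also holds with $q^*$ in place of $r$.

**Uniform integrability.** The variables $|X|^2$ and $\Theta_q(X)$ are uniformly integrable as $q$ and the law of $X$ range over $\Pi$. For $q=Mq'$ with $q'\in\Pi$, put
$$f_q=\frac{dq}{dp}=\int w_{q'}\,dz.$$
By (8), $\log f_q\ge-C\Theta_{q'}$.

Under $\mathrm{proj}_{\mathcal M}\hat q'$, the variable $U=\varphi(Z)f_q(X)/w_{q'}(Z,X)$ has mean one. By (8),
$$\log f_q(X)\le\log U+C(1+|Z|^2).$$
Each $Z_v$ has the same law as under $\hat q'$, so $|Z|^2$ is uniformly integrable. Consequently, as $q$ ranges over $M\Pi$, the family $(\log f_q)_+$ is uniformly integrable under $q$, and $(\log f_q)_-$ is uniformly integrable under $q^*$. In particular, $\mathrm{KL}(\cdot\|r)$ is bounded on $M\Pi$.

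**Small $d$ implies near-optimality.** Let $q^{(i)}\in M\Pi$ with $d(q^{(i)})\to0$. Write $f_i,w_i$ for the associated functions and $f_*,w_*$ for those of $q^*$. Put $\Delta_i=\log(f_ib/w_i)$. Since $f_*b=w_*$ almost everywhere,
$$\log(f_i/f_*)=\Delta_i+\log(w_i/w_*).$$
For fixed $z$, (7) shows that the last term is a sum of $p_j$-integrable functions of single coordinates. Its integrals under $q^{(i)}$ and $q^*$ are equal. Averaging $z$ over the uniform law $\sigma$ on the unit ball gives
$$\mathrm{KL}(q^{(i)}\|q^*)+\mathrm{KL}(q^*\|q^{(i)})\le\int(\Delta_i)_+\,d(\sigma\otimes q^{(i)})+\int(\Delta_i)_-\,d(\sigma\otimes q^*).\tag{10}$$
Both integrands are uniformly integrable, by (8) and the previous step.

Fix $\delta>0$ and put $A_i=\{|\Delta_i|>\delta\}$. The function $e^{\Delta_i}$ is the density of $\hat q^{(i)}$ relative to its Markovian projection. By Pinsker's inequality, $A_i$ has vanishing probability under both laws. For every $a>0$,
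$$\sigma\otimes q^{(i)}\le C_a\hat q^{(i)}\ \text{ on }\{|x|\le a\},\qquad \sigma\otimes p\le C_a\,\mathrm{proj}_{\mathcal M}\hat q^{(i)}\ \text{ on }\{\Theta_{q^{(i)}}\le a\}.$$
Markov's inequality controls the complements uniformly. Hence $A_i$ has vanishing probability under $\sigma\otimes q^{(i)}$ and $\sigma\otimes p$. The same holds under $\sigma\otimes q^*$, since $q^*\ll p$. Thus (10) tends to zero.

Finally, by (9), one of $Mq,\dots,M^nq$ has $d\le C/n$, uniformly in $q\in\Pi$. Its divergence from $q^*$ is therefore uniformly small, and later steps cannot increase it. ∎

**Corollary C.2.** *If $\|q^n_j-p_j\|\to0$ for all $j$ and $\|q^{n+1}-Mq^n\|\to0$, then $\|q^n-q^*\|\to0$.*

*Proof.* Applying a maximal coupling to each coordinate gives $\tilde q^n\in\Pi$ with $\|\tilde q^n-q^n\|\to0$. Replacing transition kernels one edge at a time shows that $M$ is Lipschitz in total variation. Hence $\|q^{n+k}-M^k\tilde q^n\|\to0$ for each fixed $k$. Let $k\to\infty$ and use Lemma C.1. ∎

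### C.2 Hub-anchored IPMF

Fix a leaf $j$. Under $\mathrm{proj}_{\mathcal M}\hat q^n$, let $\kappa_n(\cdot|x)$ be the density at $o(j)$ given $X_j=x$. It is a composition of $k_j$ and transition densities $\rho_{vw}/\rho_v$. Each of these is a Gaussian mixture with fixed covariance, so $0<\kappa_n\le C$.

Put $\tilde\rho_n=\int\kappa_n(\cdot|x)\,p_j(dx)$, and define the Markov kernel
$$K_n(x,dx')=\Big(\int\frac{\kappa_n(z|x)\,\kappa_n(z|x')}{\tilde\rho_n(z)}\,dz\Big)\,p_j(dx').$$
By the definition of the procedure,
$$q^{n+1}_j=q^n_jK_n,\qquad p_jK_n=p_j .$$

**Tightness.** For $n\ge1$, the density $\theta_n=dq^n_j/dp_j$ exists and is positive. By data processing, $\int\chi(\theta_n)\,dp_j$ is nonincreasing for every convex $\chi\ge0$.

Taking $\chi(\theta)=(\theta-a)_+$ shows that the $\theta_n$ are uniformly integrable, so $(q^n)$ is tight. Taking $\chi(\theta)=(1-\theta/a)_+$ shows that $\sup_np_j(\theta_n\le a/2)\to0$ as $a\to0$. Thus sets of small $q^n_j$-measure have small $p_j$-measure, uniformly in $n$.

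**Marginals convergence.** Fix $\delta\in(0,1)$. By these two facts, there is a compact set $B$ with $q^n(B)\ge1/2$ such that
$$G_n=\{x:q^n(B\mid X_j=x)\ge\tfrac12\}\quad\text{satisfies}\quad(p_j+q^n_j)(G_n^c)\le\delta$$
for all $n\ge1$. For $x\in G_n$, all the densities composing $\kappa_n$ are uniformly bounded below on unit balls. Hence there is $c_\delta>0$, independent of $n$, with
$$K_n(x,\cdot)\ge c_\delta\,p_j|_{G_n}\qquad(x\in G_n).$$

Let $e=q^n_j-p_j$, and suppose $\|e\|\ge4\delta$. Then $e_+(G_n)$ and $e_-(G_n)$ are both at least $\delta$. So $e_+K_n$ and $e_-K_n$ both dominate $c_\delta\delta\,p_j|_{G_n}$, and
$$\|eK_n\|\le\|e\|-2c_\delta\delta(1-\delta).$$
The error never increases, so this can happen only finitely often. Therefore $\|q^n_j-p_j\|\to0$.

Each of the two replacements for leaf $j$ changes the joint law by at most $\|q^n_j-p_j\|$. Thus $\|q^{n+1}-Mq^n\|\to0$, and Corollary C.2 applies.

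### C.3 Averaged IPMF

Let $\Phi(q)=\sum_j\mathrm{KL}(p_j\|q_j)$, which $M$ leaves unchanged. Since $q^1_j\ge p_j/m$, we have $\Phi(q^1)\le m\log m$. For $n\ge1$, write $q=Mq^n$ and $q'=q^{n+1}$. Then
$$\Phi(q)=\sum_j\mathrm{KL}(\mathrm{proj}_jq\|q)=\sum_j\mathrm{KL}(\mathrm{proj}_jq\|q')+m\,\mathrm{KL}(q'\|q)\ge\Phi(q')+m\,\mathrm{KL}(q'\|q).$$
Hence $\|q^{n+1}-Mq^n\|\to0$.

All iterates are supported in one bounded set, so (7) gives $q\ge c_0\bigotimes_jq_j$ with $c_0>0$ independent of $n$. Put $\psi_j=dp_j/dq_j$. Integrating out all coordinates but one,
$$\|q'-q\|\ge c_0\int\Big|\frac1m\sum_i\psi_i(x_i)-1\Big|\,d\bigotimes_iq_i\ge\frac{c_0}m\,\|p_j-q_j\| .$$
The marginals therefore converge, and Corollary C.2 completes the proof. ∎
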